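# A Two-Thirds Law for the Primal–Dual Newton Method on Nondegenerate Geometric Programs, and the Role of Slack Resetting

Claude

*Autonomous unpublished manuscript*

**Abstract**

The infeasible interior-point algorithm of Kortanek, Xu and Ye applies Newton's method to the dual geometric program, whose objective is not differentiable at the solution when a primal constraint is loose. This paper determines what the nondifferentiability costs. We consider nondegenerate programs having a loose constraint with at least two terms, steps that aim to reduce all residuals by the same factor, and convergence within a wide neighborhood of the central path.

With a fixed step length $\alpha\in(0,1]$ and centering parameter $\gamma\in(0,1)$, the plain Newton iteration is locally convergent on all such programs if and only if $\alpha(1-\gamma)\le 2/3$. If $\gamma<1/2$, then on each such program almost every starting point either fails or produces a dual residual that decays more slowly than complementarity, at a rate we compute. No prescribed sequence of parameters gives Q-superlinear convergence from a set of positive measure. If a loose constraint has at least three terms and its slacks carry random errors proportional to complementarity, no adaptive rule converges superlinearly while keeping the residuals balanced.

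The heuristic of resetting the dual slacks removes these limits. From well-centered, balanced, nearly dual feasible points close to the solution it allows every Q-order below two, and Q-quadratic convergence from those that are also primal feasible.

**Key words:** Geometric programming, infeasible primal–dual algorithm, loose constraints, superlinear convergence, slack resetting.

## 1 Introduction

The posynomial geometric program of Duffin, Peterson and Zener [4] is

$$
(GP)\qquad \text{minimize } g_0(t)\quad\text{subject to}\quad g_k(t)\le 1,\ \ k=1,\dots,p,\qquad t\in R^m_{++},
$$

where $g_k(t)=\sum_{i\in[k]}c_i\,t_1^{a_{i1}}\cdots t_m^{a_{im}}$, all $c_i>0$, and the blocks $[0],\dots,[p]$ partition the $n$ terms. Its dual is a linearly constrained convex program with one variable for each term. Kortanek, Xu and Ye [9] solve both programs by applying Newton's method to a perturbed KKT system of the dual.

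When a constraint of $(GP)$ is loose at the optimum, a whole block of dual variables vanishes and the dual objective has no gradient there. The central path theory of [9] accommodates this, and the reported accuracy is excellent. Yet Section 5.3 of [9] records that the dual residual can be hard to reduce once complementarity is small. The authors add a heuristic which resets the dual slacks after every step. This suggests a question: *does a loose constraint slow Newton's method down, and is the reset a convenience or a necessity?*

The existing local theory does not answer it. Superlinear convergence of primal–dual methods has been proved for nonlinear programs [5, 6, 16], even with dependent constraints [13], but for functions that are smooth at the solution. The results of [12] concern a conic method working in the dual space. Barrier methods for the dual $GP$ have global complexity bounds [8, 10], which say nothing about the local rate of the primal–dual step. Nonlinear slack updates have also been used in global analyses, for example in [1].

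We show that the primal–dual step has a speed limit on every nondegenerate program having a loose constraint with two or more terms. For fixed parameters we find the exact rate and two universal thresholds, $1/2$ and $2/3$. For variable parameters we exclude superlinear convergence, from almost every starting point when they are prescribed, and under the random error model of Section 5.2 when they are adaptive. We then prove that the reset restores fast local convergence. We know of no earlier result of either kind for this iteration.

The closest phenomena concern other methods. M. H. Wright [15] showed that the primal barrier Newton step is poor after a large reduction of the barrier parameter, a defect that the primal–dual step is designed to avoid. The constant $2/3$ is the sharp step fraction for affine scaling in linear programming [7, 14], and it appears in the Dikin-type process of [2]. Here it governs the ordinary primal–dual direction. Our measure-zero arguments follow a familiar scheme, an invariant cone followed by the pull-back of null sets; compare [11].

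Section 2 describes the dual program near a loose constraint, and Section 3 gives two general properties of the Newton step. Fixed parameters are treated in Section 4, variable parameters in Section 5, and the reset in Section 6. Section 7 concludes.

## 2 The dual geometric program at a loose constraint

After a logarithmic transformation, the dual of $(GP)$ is to minimize

$$
F(x)=\sum_{[0]}x_i\ln\frac{x_i}{c_i}+\sum_{k=1}^p\sum_{[k]}x_i\ln\frac{x_i}{c_i\lambda_k},\qquad \lambda_k=\sum_{[k]}x_i,
$$

subject to $Ax=b$ and $x\ge0$. Here $b=(1,0,\dots,0)^T$. Column $i$ of $A$ is $(1,a_{i1},\dots,a_{im})^T$ for $i\in[0]$ and $(0,a_{i1},\dots,a_{im})^T$ otherwise. We write $H=\nabla^2F(x)$, which is positive semidefinite, $X=\mathrm{diag}(x)$, $Z=\mathrm{diag}(z)$, and $e$ for a vector of ones.

Divide the constraints into *tight* and *loose* ones. Let $N$ index the terms of the loose constraints and $B$ all other terms, so that $F=F_B(x_B)+F_N(x_N)$. We assume throughout that there is a pair $(x^*,y^*)$ with the following properties.

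**(A1)** $x_B^*>0$, $x_N^*=0$, $Ax^*=b$, and $\nabla F_B(x_B^*)=A_B^Ty^*$.

**(A2)** The numbers $q_i=c_i\exp\,(A^Ty^*)_i$ satisfy $\sum_{[k]}q_i<1$ for each loose $k$.

**(A3)** The matrix $\begin{pmatrix}\nabla^2F_B(x_B^*)&A_B^T\\A_B&0\end{pmatrix}$ is nonsingular.

**(A4)** Some loose constraint has at least two terms.

The primal solution is $t^*_l=\exp y^*_{l+1}$, and for $i\in N$ the number $q_i$ is the value of term $i$ at $t^*$. Conditions (A1)–(A3) are the usual nondegeneracy conditions for $(GP)$: strict complementarity, independent active gradients and second-order sufficiency.

On a loose block put $\pi_i=x_i/\lambda_k$. Then $\partial F/\partial x_i=\ln(\pi_i/c_i)$, and

$$
S:=X_NH_N\quad\text{is block diagonal with blocks}\quad I-\pi_{[k]}e^T. \tag{1}
$$

Thus $\nabla F_N$ and $S$ are unchanged when $x_N$ is scaled, and $H_Nx_N=0$.

**Definition 1** *For $w=(x,y,z)$ in $\Omega=R^n_{++}\times R^{m+1}\times R^n_{++}$, let*

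$$
r_P=b-Ax,\qquad r_D=\nabla F(x)-A^Ty-z,\qquad \mu=x^Tz/n,\qquad v=Xz/\mu-e .
$$

*The two parts of $r_D$ are denoted $r_B$ and $r_N$. The set $\mathcal N(\beta,\epsilon)$ consists of the points with $Xz\ge\beta\mu e$, $\|(x,y)-(x^*,y^*)\|\le\epsilon$ and $\|r_D\|\le\epsilon$.*

Constants implied by $O(\cdot)$ and $\asymp$ may depend on the program and on fixed data such as $\beta$, but not on $\epsilon$. For $i\in N$ the definition of $r_D$ reads

$$
z_i=\ln(\pi_i/q_i)-\big(A^T(y-y^*)\big)_i-(r_D)_i. \tag{2}
$$

**Proposition 1** *Let $\beta>0$ and let $\epsilon$ be small. On $\mathcal N(\beta,\epsilon)$ we have $x_i\asymp1$, $z_i\asymp\mu$ for $i\in B$, and $x_i\asymp\mu$, $z_i\asymp 1$ for $i\in N$. Moreover $\mu=O(\epsilon)$ and*

$$
\|x_B-x_B^*\|+\|y-y^*\|=O(\mu+\|r_P\|+\|r_B\|).
$$

**Proof** We have $\beta\mu\le x_iz_i\le n\mu$, which settles the orders on $B$. On a loose block, (2) gives $\pi_i=q_i\exp(z_i+O(\epsilon))$. Hence each $\pi_i$ is bounded away from zero and each $z_i$ is bounded above. Since $\sum\pi_i=1>\sum q_i$, some $z_i$ in the block is bounded away from zero. For that index $x_i\asymp\mu$, so $\lambda_k\asymp\mu$. The orders on $N$ follow, and $\mu=O(\|x_N\|)=O(\epsilon)$.

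Finally, apply the inverse function theorem and (A3) to the equations $A_Bx_B-b=-r_P-A_Nx_N$ and $\nabla F_B(x_B)-A_B^Ty=z_B+r_B$. **Q.E.D.**

These orders suggest the scaled variables $\tilde w=(x_B,\tilde x_N,y,\tilde z_B,z_N)$, where $\tilde x_N=x_N/\mu$ and $\tilde z_B=z_B/\mu$. Definition 1 becomes

$$
\begin{aligned}
r_P&=b-A_Bx_B-\mu A_N\tilde x_N, &&\\
r_B&=\nabla F_B(x_B)-A_B^Ty-\mu\tilde z_B, &\quad e+v_B&=X_B\tilde z_B,\\
r_N&=\nabla F_N(\tilde x_N)-A_N^Ty-z_N, &\quad e+v_N&=\tilde X_Nz_N.
\end{aligned}\tag{3}
$$

Put $\zeta=(r_P,r_D,v,\mu)$. For $\zeta=0$, system (3) has exactly one solution $\hat w$ with $(x_B,y)=(x_B^*,y^*)$ and positive $\tilde x_N,z_N$. Indeed, write $\hat x,\hat z$ for these two parts. On a loose block the equations say that

$$
\hat x_i=1/\hat z_i,\qquad q_i\hat z_i\exp\hat z_i\ \text{ is independent of } i,\qquad \sum_{[k]}q_i\exp\hat z_i=1 .
$$

The last sum increases from $\sum q_i<1$ to infinity with the common value in the middle condition, so the solution exists and is unique.

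The Jacobian of (3) with respect to $\tilde w$ is block triangular at $\hat w$. It is nonsingular by (A3) and because $Z_N+S=X_N(X_N^{-1}Z_N+H_N)$ is nonsingular. Hence (3) defines $\tilde w$ near $\hat w$ as an analytic function of $\zeta$ near $0$.

Let $\mathcal U(\epsilon)$ be the open subset of $\Omega$ corresponding to $\|\zeta\|<\epsilon$, $\mu>0$, $e^Tv=0$. On this set $\zeta$ is a system of coordinates. The set contains the final segment of the infeasible central path of [9], on which $v=0$ and the residuals are proportional to $\mu$.

**Definition 2** *Let $T=S(Z_N+S)^{-1}$, and let $\kappa$ be the largest eigenvalue of $T$ at $\hat w$.*

The matrix $T$ is similar to $H_N(X_N^{-1}Z_N+H_N)^{-1}$, so it is diagonalizable with eigenvalues in $[0,1)$. Its kernel has one dimension for each loose constraint. By (A4), $0<\kappa<1$.

**Remark 1** Suppose the terms of a loose constraint have equal values at $t^*$. Then $\hat z_i=-\ln g_k(t^*)$, and the nonzero eigenvalues on that block equal $1/(1-\ln g_k(t^*))$. So even a very loose constraint can give a sizable $\kappa$.

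## 3 The Newton iteration

Given $\alpha\in(0,1]$ and $\gamma\in[0,1]$, put

$$
\sigma=1-\alpha(1-\gamma),\qquad \omega=\alpha\gamma/\sigma\quad(\text{when }\sigma>0).
$$

Then $0\le\omega\le1$ and $1-\omega=(1-\alpha)/\sigma$. A *step* is $w^+=w+(\Delta x,\Delta y,\Delta z)$, where

$$
\begin{aligned}
A\Delta x&=(1-\sigma)r_P,\\
A^T\Delta y-H\Delta x+\Delta z&=(1-\sigma)r_D,\\
Z\Delta x+X\Delta z&=\alpha(\gamma\mu e-Xz).
\end{aligned}\tag{4}
$$

This is the step of ALG 1 in [9], with the choice $\eta=1-\gamma$ made there. It aims to multiply all residuals by $\sigma$. The solution of (4) is unique, since $A$ has full row rank by (A3). No reset is applied until Section 6. Directly from (4),

$$
r_P^+=\sigma r_P,\qquad r_D^+=\sigma r_D+\nabla F(x^+)-\nabla F(x)-H\Delta x, \tag{5}
$$

$$
X^+z^+=\mu\big(\sigma e+(1-\alpha)v\big)+\Delta X\Delta z, \tag{6}
$$

$$
\frac{x_i^+}{x_i}+\frac{z_i^+}{z_i}=2-\alpha+\frac{\alpha\gamma\mu}{x_iz_i}. \tag{7}
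$$

**Definition 3** *An infinite sequence $\{w^j\}$ in $\Omega$ is **convergent** if $(x^j,y^j)\to(x^*,y^*)$, $r_D^j\to0$, and $X^jz^j\ge\beta\mu_je$ for some $\beta>0$ and all $j$. It is **balanced** if in addition $\|r_P^j\|+\|r_D^j\|=O(\mu_j)$. A sequence generated by steps is called a **run**.*

The two side conditions are conditions (47) and (49) of [9], with arbitrary constants.

**Proposition 2** *Let $w,w^+\in\mathcal N(\beta,\epsilon)$ be related by a step, with $\epsilon$ small. On a loose block put $\xi=\lambda_k^+/\lambda_k$ and $E=r_D^+-\sigma r_D$. Then on that block*

$$
\|\Delta\pi\|_1^2\le2\|E\|_\infty,\qquad (1-\xi)\|\Delta\pi\|_1\le2\|E\|_\infty. \tag{8}
$$

*Moreover,*

$$
\Delta X\Delta z=O\big(\mu(\|\Delta x_B\|+\|\Delta z_N\|)\big). \tag{9}
$$

*Every convergent run satisfies $\Delta\pi\to0$, $\Delta z_N\to0$ and $\mu_{j+1}/\mu_j-\sigma_j\to0$.*

**Proof** Let $s_i=\pi_i^+/\pi_i$. By (1) and (5),

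$$
(H\Delta x)_i=x_i^+/x_i-\xi=\xi(s_i-1),\qquad E_i=\ln s_i-\xi(s_i-1). \tag{10}
$$

Since $\sum\pi_i(s_i-1)=0$, the number $-\sum\pi_iE_i$ is the relative entropy of $\pi$ with respect to $\pi^+$. Pinsker's inequality gives the first bound in (8). If $s_i\le1$, then $E_i\le(1-\xi)(s_i-1)$. This gives the second bound, because $\|\Delta\pi\|_1=2\sum\pi_i\max(1-s_i,0)$.

Both ratios in (7) are positive and at most $2+1/\beta$. Hence $\Delta x_N$ and $\Delta z_B$ are $O(\mu)$, which proves (9). In a convergent run $E\to0$, so the last assertions follow from (8), (2), (9) and (6). **Q.E.D.**

The next result turns local instability into a statement about almost every starting point in $\Omega$.

**Proposition 3** *Fix $\alpha,\gamma$ with $0<\sigma<1$, and let $\Psi(w)=w^+$. The preimage under $\Psi$ of a Lebesgue null set is null.*

**Proof** The map $\Psi$ is analytic on the connected set $\Omega$. It suffices to show that $\det\Psi'$ is not identically zero, for then $\Psi$ is a local diffeomorphism off a closed null set.

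Substituting $w=Mw'$ in (4) replaces $b$, $\nabla F$ and $H$ by $b/M$, $\nabla F(Mx')/M$ and $H(x')/M$. As $M\to\infty$, these tend to zero locally uniformly, together with their derivatives in $x'$. So it is enough to treat the system with $b=0$ and $F=0$.

Take a point with $Xz=e$, and let $P$ be the orthogonal projector onto the range of $XA^T$. Then (4) gives $X^{-1}\Delta x=-(1-\sigma)Pe$ and $X\Delta z=-(1-\sigma)(I-P)e$.

Let $(dx,dy,dz)$ be in the kernel of $\Psi'$. Differentiating (5) gives $A\,dx=0$ and $A^Tdy+dz=0$. Hence $s=Z\,dx+X\,dz$ satisfies $X\,dz=Ps$ and $Z\,dx=(I-P)s$. Now differentiate $Zx^++Xz^+=(2-\alpha)Xz+\alpha\gamma\mu e$. With $Q=\mathrm{diag}(Pe)$ we obtain

$$
\Big[(1-\alpha)I+(1-\sigma)\big(QP+(I-Q)(I-P)\big)+\tfrac{\alpha\gamma}{n}ee^T\Big]s=0 .
$$

Let the coordinates of $x$ on a basis of $A$ tend to infinity together, the others being $1$. Then $P$ and $Q$ tend to the same coordinate projector. The bracket tends to $(2-\alpha-\sigma)I+\alpha\gamma ee^T/n$, which is positive definite. At a suitable point, therefore, $s=0$ and the kernel is trivial. **Q.E.D.**

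On $\mathcal U(\epsilon)$ it is convenient to solve (4) for $(\Delta x_B,\Delta x_N/\mu,\Delta y,\Delta z_B/\mu,\Delta z_N)$, after dividing the last equation by $\mu$. Up to signs, the coefficient matrix is the Jacobian of (3). These scaled unknowns are therefore analytic in $\zeta$ near $0$, and bounded uniformly in $\alpha,\gamma$.

For $\sigma>0$ define $u$ by $x_N^+=\sigma\mu(\tilde x_N+u)$, and put $\tilde H=\nabla^2F_N(\tilde x_N)$. Since $\tilde H\tilde x_N=0$, the rows of (4) indexed by $N$ are equivalent to

$$
\Delta z_N=(1-\sigma)r_N-A_N^T\Delta y+\sigma\tilde Hu, \tag{11}
$$

$$
(Z_N+S)u=-\omega v_N-\sigma^{-1}\tilde X_N\big((1-\sigma)r_N-A_N^T\Delta y\big). \tag{12}
$$

The factor $\sigma^{-1}$ in (12) is the source of the trouble. A dual residual moves the proportions $\pi$ by a multiple of $r_N/\sigma$, and this movement becomes the next dual residual.

## 4 Fixed parameters

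Fix $\alpha\in(0,1]$ and $\gamma\in(0,1)$, so that $0<\sigma<1$ and $\omega>0$. Define

$$
\chi_\tau(s)=(s-\sigma)(s-1+\omega)+\tau\psi\,(s-1),\qquad \psi=\frac{\alpha(1-2\gamma)(1-\sigma)}{\sigma}. \tag{13}
$$

**Proposition 4** *In the coordinates $\zeta$, the step extends to an analytic map $\Phi$ near $0$, with $\Phi(0)=0$ and $\mu^+=\sigma\mu(1+O(\|\zeta\|))$. The eigenvalues of $\Phi'(0)$ are $\sigma$, $1-\omega$, and the roots of $\chi_\tau$ for the positive eigenvalues $\tau$ of $T$ at $\hat w$.*

**Proof** At $\zeta=0$ the scaled system has $\Delta x_B=0$, $\Delta y=0$, $\Delta z_N=0$, $u=0$ and $\Delta z_B/\mu=-(1-\sigma)\tilde z_B$. By (5), (6) and the scale invariance of $\nabla F_N$, the quantities $r_P^+$, $r_D^+$ and $X^+z^+/\mu$ are analytic in $\zeta$. The last equals $\sigma e$ at $0$. The new scaled point is close to $\hat w$, so it is the one with coordinates $\zeta^+$. This proves the first assertion.

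To first order, $r_P$, $r_B$ and $\mu$ are multiplied by $\sigma$, and

$$
r_N^+=\sigma r_N+(1-\sigma)\tilde Hu. \tag{14}
$$

It remains to study $\Phi'(0)$ on the invariant subspace $r_P=0$, $r_B=0$, $\mu=0$. There $\Delta x_B=0$ and $\Delta y=0$ by (A3).

Put $\bar r=\hat Xr_N$ and $h=(1-\sigma)/\sigma$. To first order, (12) gives $Su=-T(h\bar r+\omega v_N)$. By (6), and modulo multiples of $e$, we have $v_B^+=(1-\omega)v_B$ and $v_N^+=(1-\omega)v_N-h\hat X\Delta z_N$. Using (11) and (14),

$$
\begin{aligned}
\bar r^+&=\sigma\bar r-(1-\sigma)T(h\bar r+\omega v_N),\\
v_N^+&=(1-\omega)v_N-(1-\sigma)h\bar r+(1-\sigma)T(h\bar r+\omega v_N).
\end{aligned}
$$

We have $Te=0$, since $(\hat Z+S)\hat x=e$. Thus working modulo $e$ only removes one copy of the eigenvalue $1-\omega$.

Diagonalizing $T$ splits the last system into $2\times2$ blocks, one for each eigenvalue $\tau$. The block for $\tau$ has trace $\sigma+1-\omega-\tau\psi$ and determinant $\sigma(1-\omega)-\tau\psi$, because $(1-\sigma)(h-\omega)=\psi$. Its characteristic polynomial is $\chi_\tau$. **Q.E.D.**

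**Theorem 1** *Assume (A1)–(A4), and fix $\alpha\in(0,1]$ and $\gamma\in(0,1)$.*

*(a) If $\gamma\ge1/2$, every point of some $\mathcal U(\epsilon)$ starts a convergent run. If $\gamma>1/2$, these runs are balanced and $\mu_j\asymp\sigma^j$.*

*(b) Let $\gamma<1/2$, and let $\rho$ be the larger modulus of the roots of $\chi_\kappa$. Then $\rho>\sigma$. For almost every starting point in $\Omega$, either the iteration does not produce a convergent run, or*

$$
\mu_{j+1}/\mu_j\to\sigma\qquad\text{and}\qquad\limsup_j\|r_D^j\|^{1/j}=\rho .
$$

*In particular, almost no starting point gives a balanced run.*

*(c) Let $\gamma<1/2$. If $\chi_\kappa(-1)>0$, every point of some $\mathcal U(\epsilon)$ starts a convergent run. If $\chi_\kappa(-1)<0$, almost no point of $\Omega$ does.*

**Proof** If the spectral radius of $\Phi'(0)$ is less than $1$, then $\Phi$ is a contraction near $0$ in a suitable norm. Since $\Phi$ preserves the sign of $\mu$, all points of some $\mathcal U(\epsilon)$ then start convergent runs. This applies when $\gamma=1/2$, where $\psi=0$.

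Let $\gamma>1/2$. Then $\sigma>1/2$, $\psi<0$ and $|\psi|<\alpha(2\gamma-1)$. For $0<\tau<1$ we have $\chi_\tau(\pm\sigma)>0$ and

$$
0<\chi_\tau(0)=1-\alpha+\tau|\psi|<2\sigma-1\le\sigma^2 .
$$

So both roots have modulus less than $\sigma$. Likewise $1-\omega=(1-\alpha)/\sigma<\sigma$.

The eigenvalue $\sigma$ is semisimple. Indeed, the coordinates of $r_P$, $r_B$ and $\mu$ are left eigenvectors, and by (14) so are the forms $\hat x_{[k]}^T(r_D)_{[k]}$ for loose $k$. Their number equals the algebraic multiplicity. Thus $\|\Phi'(0)\|=\sigma$ in some norm, and $\|\zeta^+\|\le\sigma\|\zeta\|(1+O(\|\zeta\|))$. It follows that $\|\zeta^j\|=O(\sigma^j)$ and $\mu_j\asymp\sigma^j$, proving (a).

Now let $\gamma<1/2$, so that $\psi>0$. For $\tau>0$, the polynomial $\chi_\tau$ is negative at $\sigma$ and at $1-\omega$, and positive at $1$. Its roots are therefore real and less than $1$, and they move apart as $\tau$ increases. Hence $\rho$ is the spectral radius of $\Phi'(0)$, and $\rho>\rho_0:=\max(\sigma,1-\omega)$. Also, $1-\rho$ has the sign of $\chi_\kappa(-1)$. This proves the first half of (c).

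Consider any convergent run. Proposition 2 gives $\mu_{j+1}/\mu_j\to\sigma$, and (6) and (9) give

$$
v^+=(1-\omega)v+O(\|\Delta x_B\|+\|\Delta z_N\|). \tag{15}
$$

Hence $v^j\to0$ and $\zeta^j\to0$. By Proposition 1 and the uniqueness of $\hat w$, the scaled points converge to $\hat w$. The run is thus eventually an orbit of $\Phi$, and $\limsup\|\zeta^j\|^{1/j}\le\rho$.

We claim that, for $\rho_0<\rho'<\rho$, the starting points of convergent runs with $\|\zeta^j\|=O(\rho'^{\,j})$ form a null set. Split vectors as $d=d_1+d_2$ according to the eigenvalues of modulus $\rho$ and the remaining ones. Choose $\rho'<\rho_2<\rho_1<\rho$, and norms on the two subspaces, such that

$$
\|\Phi'(0)d_1\|\ge\rho_1\|d_1\|,\qquad \|\Phi'(0)d_2\|\le\rho_2\|d_2\| .
$$

Use the norm $\max(\|d_1\|,\|d_2\|)$, and take a ball about $0$ on which $\|\Phi'-\Phi'(0)\|\le(\rho_1-\rho_2)/2$. If two orbits stay in the ball and their difference satisfies $\|d_2\|\le\|d_1\|$, then one step later

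$$
\|d_1^+\|\ge\tfrac12(\rho_1+\rho_2)\|d_1\|\ge\|d_2^+\| .
$$

So two orbits in the ball that initially differ by a nonzero vector $d_1$ cannot both be $O(\rho'^{\,j})$. The Borel set of points with such orbits meets each line in the direction $d_1$ at most once, and it is null by Fubini's theorem. Proposition 3, applied repeatedly, gives the claim.

If $\rho>1$, the choice $\rho'=1$ covers all convergent runs. This proves (c), and (b) in that case.

Finally let $\rho\le1$, and suppose a convergent run has $\limsup\|r_D^j\|^{1/j}<\rho$. Choose a rational $\rho'\in(\rho_0,\rho)$ with $r_D^j=O(\rho'^{\,j})$. Then $\mu_j$ and $r_P^j$ obey the same bound. By Proposition 1, so do the errors in $x_B$ and $y$. By (7), $\xi\to\sigma<1$, so (8) and (2) give the same bound for $\Delta z_N$. Then (15) gives it for $v^j$. Hence the starting point lies in one of countably many null sets. **Q.E.D.**

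**Corollary 1** *Fix $\alpha\in(0,1]$ and $\gamma\in(0,1)$. If $\alpha(1-\gamma)\le2/3$, then for every program satisfying (A1)–(A4), all points of some $\mathcal U(\epsilon)$ start convergent runs. If $\alpha(1-\gamma)>2/3$, there is such a program, with one variable and four terms, for which almost no point of $\Omega$ does.*

**Proof** By Theorem 1(a) we may assume $\gamma<1/2$. Substituting $\alpha(1-2\gamma)=2(1-\sigma)-\alpha$ in (13) gives

$$
\chi_\kappa(-1)>\chi_1(-1)=\frac{(3\sigma-1)(3-\sigma-\alpha)}{\sigma}.
$$

The right side is nonnegative exactly when $\sigma\ge1/3$. This proves the first assertion.

For the second, take $0<\ell<1$ and consider

$$
\min\Big\{t+t^{-1}\ \Big|\ \tfrac{\ell}{2}(t+t^2)\le1,\ t>0\Big\}. \tag{16}
$$

Here $x^*=(\frac12,\frac12,0,0)$, $y^*=(1-\ln2,0)$, and $A_B$ is square and nonsingular. So (A1)–(A4) hold, and $\kappa=1/(1-\ln\ell)$ by Remark 1. If $\sigma<1/3$, then $\chi_\kappa(-1)<0$ for $\ell$ close to $1$. **Q.E.D.**

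For full steps, $\alpha=1$, the condition $\chi_\kappa(-1)<0$ becomes

$$
\gamma<\gamma^*=\frac{4\kappa}{6\kappa+1+\sqrt{4\kappa^2+20\kappa+1}} .
$$

Table 1 evaluates these formulas. In the last row the constraint uses one millionth of its allowance, and full steps with $\gamma=0.05$ are still unstable.

**Table 1: Full Newton steps on program (16)**

| $\ell=g_1(t^*)$ | $\kappa$ | $\gamma^*$ | $\rho$ at $\gamma=0.4$ | $\rho$ at $\gamma=0.2$ | $\rho$ at $\gamma=0.05$ |
|---|---|---|---|---|---|
| $0.9$ | 0.905 | 0.324 | 0.59 | 2.76 | 16.4 |
| $0.5$ | 0.591 | 0.284 | 0.55 | 1.95 | 11.0 |
| $10^{-2}$ | 0.178 | 0.168 | 0.46 | 0.78 | 3.80 |
| $10^{-6}$ | 0.067 | 0.092 | 0.43 | 0.42 | 1.76 |

## 5 Variable parameters

### 5.1 Prescribed parameters

Superlinear convergence requires $\sigma_j\to0$. The derivative of $\Phi$ is then unbounded, so we compare runs in the unscaled variables.

**Theorem 2** *Assume (A1)–(A4), and prescribe any sequence $(\alpha_j,\gamma_j)$ with $0<\sigma_j<1$. The starting points of convergent runs with $\mu_{j+1}/\mu_j\to0$ form a null set. If $\sigma_j\to0$, the starting points of all convergent runs form a null set.*

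**Proof** By Proposition 2 it suffices to prove the second assertion. Fix a rational $\beta>0$. We shall choose a small $\delta$ and then $\epsilon\le\delta$; implied constants depend on neither.

Take $J$ with $\sigma_j\le\epsilon$ for $j\ge J$. Let $W$ be the Borel set of points $w^J$ from which the iterates satisfy

$$
w^j\in\mathcal N(\beta,\epsilon),\qquad \mu_{j+1}\le\epsilon\mu_j,\qquad \|\Delta\pi\|+\|\Delta z_N\|\le\epsilon\qquad(j\ge J). \tag{17}
$$

Every convergent run passes through one of these countably many sets. By Proposition 3 we need only show that $W$ is null.

Take two runs $w,\bar w$ satisfying (17), and write $dx=\bar x-x$, and so on. Matrices are evaluated on the first run. At each iteration put

$$
D=\|dx_B\|+\|dx_N\|+\|dy\|+\|dz_B\|+\mu\|dz_N\|,
$$

$$
\phi=\|S\,dx_N\|,\qquad R=\mu\|dz_N\|+\delta D .
$$

By (1), $S\,dx_N$ has blocks $\bar\lambda_k\,d\pi_{[k]}$. Hence

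$$
\phi\asymp\bar\mu\,\|d\pi\|. \tag{18}
$$

Write (4) in the form

$$
\begin{aligned}
Ax^+&=b-\sigma r_P,\\
A^Ty^++z^+&=\nabla F(x)+H\Delta x-\sigma r_D,\\
Z\Delta x+Xz^+=Zx^++X\Delta z&=(1-\alpha)Xz+\alpha\gamma\mu e .
\end{aligned}
$$

Suppose that $D\le\delta\mu$, so that $\bar\mu\asymp\mu$. Then $dr_P$, $dr_B$, $X_Ndr_N$ and $d(Xz)$ are $O(D)$. They enter with the coefficients $\sigma$, $1-\alpha$ and $\alpha\gamma$, which are at most $\epsilon$.

By (17), $\Delta\bar x_B$, $\Delta\bar z_N$, $z_B$ and $\bar z_B^+$ are $O(\epsilon)$, and $\bar x_N^+=O(\epsilon\mu)$. Also $H_N\Delta x_N=H_Nx_N^+$. Homogeneity gives $X_N\,dH_N=O(D/\mu)$ and $X_N\,d(\nabla F_N)=S\,dx_N+O(D^2/\mu)$. Subtracting the equations of the two runs, we therefore obtain, with errors $O(\delta D)$,

$$
\begin{aligned}
A_Bdx_B^++A_Ndx_N^+&\approx0,\\
A_B^Tdy^+-H_Bdx_B^++dz_B^+&\approx0,\\
Z_Bdx_B^++X_Bdz_B^+&\approx0,\\
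X_NA_N^Tdy^++X_Ndz_N^+-S\,dx_N^+&\approx S\,dx_N,\\
Z_Ndx_N^++X_Ndz_N^+&\approx X_Ndz_N .
\end{aligned}
$$

By (A3), the first three equations bound $dx_B^+$, $dy^+$ and $dz_B^+$ by $O(\|dx_N^+\|+\delta D)$. Since $X_N=O(\epsilon)$, the last two then give

$$
dx_N^+=-(Z_N+S)^{-1}S\,dx_N+O(R),\qquad D'=O(\phi+R).
$$

Here $D'$ denotes $D^+$ with the old $\mu$ in place of $\mu^+$. As $S^+=S+O(\epsilon)$, it follows that $S^+dx_N^+=-TS\,dx_N+O(R)$.

The range of $S$ consists of the vectors with zero block sums. The kernel of $T$ is spanned by the vectors $Z_{[k]}\pi_{[k]}$, each with positive block sum. So $T$ is injective on the range of $S$, uniformly by Proposition 1 and compactness. Hence there are positive constants $b_0,C_0$ with

$$
\phi^+\ge b_0\phi-C_0R,\qquad D'\le C_0(\phi+R).
$$

Put $b_1=b_0/(2C_0)$. We show that the conditions

$$
0<D\le\delta\mu,\qquad R\le b_1\phi \tag{19}
$$

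pass from one iteration to the next. They imply $\phi^+\ge b_0\phi/2>0$ and $D'\le C_1\phi^+$ for a constant $C_1$. Since $\mu^+\le\epsilon\mu$, we get $R^+\le2\delta C_1\phi^+$. Fix $\delta$ so small that $\delta<b_1$ and $2\delta C_1\le b_1$. Then the second condition in (19) is reproduced.

Next, (18) and $\bar\mu^+\le\epsilon\bar\mu$ give $\|d\pi\|=O(\epsilon\|d\pi^+\|)$. For small $\epsilon$, therefore,

$$
\|d\pi^+\|\ge2\|d\pi\|>0. \tag{20}
$$

But $\|d\pi^+\|\le\|d\pi\|+2\epsilon$ by (17), so $\|d\pi^+\|\le4\epsilon$. Thus $D^+\le C_1\phi^+=O(\epsilon\bar\mu^+)$. This forces $x_N^+\asymp\bar x_N^+$, hence $\mu^+\asymp\bar\mu^+$, and so $D^+\le\delta\mu^+$ for small $\epsilon$.

If (19) held at iteration $J$, then (20) would hold forever, which is impossible. By (A4) there is a nonzero direction that changes only $x_N$ and has zero block sums. Along it $\phi=D$ and $R=\delta D$, so (19) holds for all sufficiently short displacements. The points of $W$ on each line in this direction are thus isolated, and $W$ is null by Fubini's theorem. **Q.E.D.**

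### 5.2 Adaptive parameters

An adaptive rule could conceivably steer the iterates into the exceptional set. The next estimate holds for every choice of $\alpha$ and $\gamma$, and shows how precise such steering must be. For a loose $k$, let $L_k(x)$ be the span of the two vectors $(\ln(\pi_i/q_i))_{i\in[k]}$ and $(1/x_i)_{i\in[k]}$.

**Proposition 5** *Fix $\beta,C>0$ and let $\epsilon$ be small. Suppose that $w,w^+\in\mathcal N(\beta,\epsilon)$ are related by a step, that $\|r_P\|+\|r_D\|\le C\mu$ at both points, and that $\mu^+\le\epsilon\mu$. Then*

$$
\mathrm{dist}\big(z_{[k]},L_k(x)\big)=O(\mu^++\mu^2).
$$

**Proof** Here $\xi=O(\mu^+/\mu)\le1/2$ and $E=O(\mu)$. By (8), (2) and Proposition 1, the vectors $\Delta\pi$, $\Delta z_N$ and $\Delta x_B$ are $O(\mu)$. Hence $\sigma\mu=\mu^++O(\mu^2)$ by (6) and (9). Also (10) gives $(H\Delta x)_i=x_i^+/x_i-\xi=O(\mu^+)$.

Since $y^+-y^*=O(\mu^+)$, the second equation of (4) now yields $z_i^+=\ln(\pi_i/q_i)+O(\mu^++\mu^2)$. Multiplying (7) by $z_i$ gives

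$$
(2-\alpha-\xi)z_i=\ln(\pi_i/q_i)-\alpha\gamma\mu/x_i+O(\mu^++\mu^2).
$$

The coefficient on the left is at least $1/2$. **Q.E.D.**

**Theorem 3** *Assume (A1)–(A4), let a loose constraint $k$ have at least three terms, and fix $\epsilon_0>0$. After each step, add to $z_{[k]}$ a random vector, uniformly distributed in the ball of radius $\epsilon_0\mu$ and otherwise independent of the past. Let $\alpha_j,\gamma_j$ be any measurable functions of the past. For every starting point, the probability is zero that the sequence is convergent, is balanced, and satisfies $\mu_j^{1/j}\to0$.*

**Proof** Let $\check w^j$ be the point before the perturbation, and put

$$
U_j=\min\big\{1,\ \mathrm{dist}(z^j_{[k]},L_k(x^j))/\check\mu_j\big\}.
$$

Set $U_j=1$ once the process has stopped by leaving $\Omega$. The subspace $L_k(x^j)$ is proper and is determined before the perturbation. Hence the conditional probability that $U_j\le s$ is $O(s)$, and the conditional expectation of $U_j^{-1/2}$ is at most a constant $K$.

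By Markov's inequality and the Borel–Cantelli lemma, almost surely

$$
U_j\ge j^{-2}\qquad\text{and}\qquad U_1\cdots U_j\ge(2K)^{-2j}
$$

for all large $j$. Suppose that such a sequence has the three stated properties. Since $x_N^j\to0$, we have $\check\mu_j/\mu_j\to1$, and the points $\check w^j$ also form a convergent, balanced sequence.

By Proposition 5, for large $j$ either $\check\mu_{j+1}>\epsilon\mu_j$ or $U_j\mu_j=O(\mu_{j+1}+\mu_j^2)$. As $\mu_j=o(j^{-2})=o(U_j)$, both cases give $\mu_{j+1}\ge b_2U_j\mu_j$ for some $b_2>0$. Then $\liminf\mu_j^{1/j}>0$, a contradiction. **Q.E.D.**

## 6 Resetting the dual slacks

Subroutine SUB 3 of [9] acts after each step. It computes $s=\nabla F(x)-A^Ty$ and, whenever $s_i\ge0$, replaces $z_i$ by the point of $[z_i/100,\,100z_i]$ nearest to $s_i$.

**Proposition 6** *For each $C>0$ there is $\epsilon_1>0$ with the following property. Let $w\in\mathcal U(\epsilon_1)$ satisfy $\|r_P\|+\|r_D\|\le C\mu$. Suppose that $\sigma>0$ and*

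$$
\theta:=\mu/\sigma+\|r_B\|/\mu\le\epsilon_1 .
$$

*After a step and a reset, the new point lies in $\Omega$ and in the domain of the coordinates $\zeta$. It has $r_D^+=0$ and*

$$
\mu^+=\sigma\mu\big(1+O(\omega\|v\|^2+\theta)\big),\qquad \|v^+\|\le(1-\omega/2)\|v\|+O(\theta). \tag{21}
$$

*The constants do not depend on $\alpha$ or $\gamma$.*

**Proof** The scaled unknowns are bounded, so $\Delta x_N$ and $\Delta z_B$ are $O(\mu)$. By (A3) and (4), $\Delta x_B$ and $\Delta y$ are then $O(\mu)$.

On $B$, before the reset, (5) and (6) give

$$
X_B^+z_B^+=\sigma\mu\big(e+(1-\omega)v_B+O(\theta)\big),\qquad r_B^+=\sigma r_B+O(\mu^2)=O(\sigma\mu\theta).
$$

Thus $z_i^+>0$, and $s_i=z_i^++(r_D^+)_i=z_i^+(1+O(\theta))$ is accepted by the reset.

On $N$, (12) gives $(Z_N+S)u=-\omega v_N+O(\theta)$. In particular $u$ is small and $x_N^+>0$. Before the reset, $z_N^+=z_N+O(\|u\|+\mu)$ by (11). Moreover,

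$$
s_N=\nabla F_N(\tilde x_N+u)-A_N^Ty^+=z_N+\tilde Hu+O(\|u\|^2+\mu).
$$

Both vectors are close to $\hat z>0$, so $s_N$ is accepted too. Therefore

$$
\frac{X_N^+s_N}{\sigma\mu}=e+v_N+(Z_N+S)u+O(\|u\|^2+\mu)=e+(1-\omega)v_N+O(\omega\|v\|^2+\theta).
$$

The same expansion holds on $B$, and (21) follows when $\epsilon_1$ is small. The new scaled point is within $O(\epsilon_1)$ of $\hat w$, so it lies in the domain of the coordinates. **Q.E.D.**

**Theorem 4** *Assume (A1)–(A4), fix $C>0$, and apply the reset after every step. For each rule below there is $\epsilon>0$ such that the stated conclusion holds from every point of the nonempty open set*

$$
\{w\in\mathcal U(\epsilon)\mid \|r_P\|+\|r_D\|<C\mu,\ \ \|r_B\|<\epsilon\mu\}.
$$

*(a) Fix $\nu\in(0,1)$, and choose the parameters in any way such that $\mu_j^\nu\le\sigma_j\le1/2$. The sequence is convergent and balanced, and $\mu_{j+1}/(\sigma_j\mu_j)\to1$. In particular, $\alpha_j=1$ and $\gamma_j=\mu_j^\nu$ give Q-order $1+\nu$.*

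*(b) Let $\alpha_j=1$ and $\gamma_j=K\mu_j$, with $K$ a sufficiently large constant. If also $r_P^0=0$, the sequence is convergent and $\mu_{j+1}\le2K\mu_j^2$.*

*(c) Choose the parameters by SUB 1 and SUB 2 of [9], with safety factor $f\in(1/2,1)$ and sufficiently large balance constants $\theta_P,\theta_D$. No backtracking occurs, the sequence is convergent and balanced, and $\mu_{j+1}/\mu_j\to1-f$.*

**Proof** (a) Apply Proposition 6 with $2C$ in place of $C$. While its hypotheses hold, and with $\epsilon_1$ decreased if necessary, we have $\mu_{j+1}\le\frac34\mu_j$. Since $r_D^j=0$ for $j\ge1$,

$$
\sum\theta_j\le\epsilon+\sum\mu_j^{1-\nu}=O(\epsilon^{1-\nu}).
$$

Summing the inequality in (21) gives

$$
\|v^J\|+\tfrac12\sum_{j<J}\omega_j\|v^j\|=O(\epsilon^{1-\nu}).
$$

The equation in (21) then gives $\mu_J=\mu_0\sigma_0\cdots\sigma_{J-1}(1+O(\epsilon^{1-\nu}))$. As $r_P^J=\sigma_0\cdots\sigma_{J-1}r_P^0$, we obtain $\|r_P^J\|\le2C\mu_J$. For small $\epsilon$ the hypotheses therefore hold for all $j$, by induction. The relative errors in (21) are summable, so they tend to zero. Convergence of $(x^j,y^j)$ follows from Proposition 1.

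(b) Here $\omega_j=1$, $r_P^j=0$ and $\theta_j\le1/K+\epsilon$. By (21) and induction, $\|v^j\|=O(1/K+\epsilon)$ and $\mu_{j+1}\le2K\mu_j^2$. This requires only that $K$ be large and then $\epsilon$ small.

(c) SUB 1 computes the direction with $\gamma=0$ and the largest step along it that preserves nonnegativity. It sets $\gamma=\mu^a/(2\mu)$, where $\mu^a$ is the complementarity after that step. SUB 2 starts from $f$ times the largest such step along the new direction.

Consider the Newton direction $(\delta_x,\delta_y,\delta_z)$ for any $\gamma=O(\mu)$, at a point as in (a). The proof of Proposition 6 with $\alpha=1/2$ shows that $(\delta_x)_B$ and $(\delta_z)_N$ are $O(\mu)$. By (7), $(\delta_x)_i/x_i$ on $N$ and $(\delta_z)_i/z_i$ on $B$ equal $-1+O(\mu)$. The largest step is thus $1+O(\mu)$.

Taking $\gamma=0$ shows that $\mu^a=O(\mu^2)$, so SUB 1 returns $\gamma=O(\mu)$. Hence $\alpha=f+O(\mu)$, $\sigma=1-f+O(\mu)$ and $\omega=O(\mu)$.

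Before the reset, the new point then has $u=O(\mu)$, $r_D^+=O(\mu)$ and $X^+z^+=\sigma\mu(e+v+O(\mu))$. It passes the neighborhood and complementarity tests of [9]. It passes the balance test when $\theta_P,\theta_D$ exceed a constant depending on the program, $C$ and $f$. The induction in (a) now applies. **Q.E.D.**

**Remark 2** The schedule $\alpha_j=1$, $\gamma_j=1/(j+2)$ gives a direct comparison. It satisfies the hypothesis of Theorem 4(a) for small $\epsilon$, because $\mu_j\le(3/4)^j\epsilon$ inductively. With the reset it converges Q-superlinearly from every point of an open set. Without the reset, by Theorem 2, almost no point of $\Omega$ starts a convergent run. The random errors of Theorem 3, if made before the reset, are erased by it, since $s_N$ does not depend on $z_N$.

## 7 Concluding remarks

For nondegenerate programs having a loose constraint with at least two terms, our conclusions are these.

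- *The nondifferentiability limits Newton's method.* With fixed parameters, two thirds is the largest fraction of the residuals that each step can aim to remove while remaining locally convergent on every such program.
- *The lagging dual residual is generic.* For every fixed $\gamma\in(0,1/2)$ and every fixed step length, balance is lost from almost every starting point, however loose the constraint is. This agrees with the difficulty reported in [9].
- *The reset changes the order of convergence.* From the starting points of Theorem 4 it permits Q-orders up to two, and it yields a local convergence theorem for the parameter rules of [9].

Some cases are not covered. We have not excluded an adaptive rule that reaches the exceptional set in exact arithmetic. We have analyzed only the choice $\eta=1-\gamma$, and Theorem 4 is local. Dembo's example, discussed in [9], violates (A3). Methods based on the exponential cone, such as [3], use a different Newton system, and our lower bounds make no claim about them.

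## References

[1] E. D. Andersen and Y. Ye, "On a homogeneous algorithm for the monotone complementarity problem," *Mathematical Programming* 84 (1999) 375–399.

[2] H. Bruin, R. Fokkink, G. Gu and C. Roos, "On the chaotic behavior of the primal–dual affine–scaling algorithm for linear optimization," arXiv:1409.6108 (2014).

[3] J. Dahl and E. D. Andersen, "A primal-dual interior-point algorithm for nonsymmetric exponential-cone optimization," *Mathematical Programming* 194 (2022) 341–370.

[4] R. J. Duffin, E. L. Peterson and C. Zener, *Geometric Programming: Theory and Application* (John Wiley & Sons, NY, 1967).

[5] A. S. El-Bakry, R. A. Tapia, T. Tsuchiya and Y. Zhang, "On the formulation and theory of the Newton interior-point method for nonlinear programming," *Journal of Optimization Theory and Applications* 89 (1996) 507–541.

[6] N. I. M. Gould, D. Orban, A. Sartenaer and Ph. L. Toint, "Superlinear convergence of primal-dual interior point algorithms for nonlinear programming," *SIAM Journal on Optimization* 11 (2001) 974–1002.

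[7] L. A. Hall and R. J. Vanderbei, "Two-thirds is sharp for affine scaling," *Operations Research Letters* 13 (1993) 197–201.

[8] D. den Hertog, F. Jarre, C. Roos and T. Terlaky, "A sufficient condition for self-concordance, with application to some classes of structured convex programming problems," *Mathematical Programming* 69 (1995) 75–88.

[9] K. O. Kortanek, X. Xu and Y. Ye, "An infeasible interior-point algorithm for solving primal and dual geometric programs," *Mathematical Programming* 76 (1997) 155–181. Section and equation numbers refer to the version of February 8, 1996.

[10] K. O. Kortanek and J. Zhu, "On controlling the parameter in the logarithmic barrier term for convex programming problems," *Journal of Optimization Theory and Applications* 84 (1995) 117–143.

[11] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan and B. Recht, "First-order methods almost always avoid strict saddle points," *Mathematical Programming* 176 (2019) 311–337.

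[12] Yu. Nesterov and L. Tunçel, "Local superlinear convergence of polynomial-time interior-point methods for hyperbolicity cone optimization problems," *SIAM Journal on Optimization* 26 (2016) 139–170.

[13] D. Ralph and S. J. Wright, "Superlinear convergence of an interior-point method despite dependent constraints," *Mathematics of Operations Research* 25 (2000) 179–194.

[14] T. Tsuchiya and M. Muramatsu, "Global convergence of a long-step affine scaling algorithm for degenerate linear programming problems," *SIAM Journal on Optimization* 5 (1995) 525–551.

[15] M. H. Wright, "Why a pure primal Newton barrier step may be infeasible," *SIAM Journal on Optimization* 5 (1995) 1–12.

[16] H. Yamashita and H. Yabe, "Superlinear and quadratic convergence of some primal-dual interior point methods for constrained optimization," *Mathematical Programming* 75 (1996) 377–397.
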